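# The Price of Standing Advice in Multi-Round Matchings

Claude

*Autonomous unpublished manuscript*

## Abstract

When desks or classrooms are shared over $k$ rounds, agents can be advised to waive some of their restrictions, subject to a budget. In the model of Trabelsi et al. (2023), the advice is given once and stands for all the rounds. We ask how much welfare this loses compared with giving fresh advice, under the same budget, in every round. For utilitarian welfare and every $k$, we show that the worst-case ratio is exactly
$$\max_{r\in\{1,\dots,k\}}\frac{kr}{k+(r-1)^2}.$$
This is $5/3$ for a five-day week and $(1+\sqrt{k+1})/2$ whenever $k+1$ is a square. We then allow arbitrary monotone benefit functions with diminishing returns, and multiply the budgets for standing advice by an integer $d\le k$. The worst-case ratio always lies between $\frac12\sqrt{k/d}$ and $\frac12\sqrt{k/d}+\frac56$. We determine it exactly when $k/d$ exceeds a large absolute constant, and show that the resulting formula can fail when $k/d=2$. All the upper bounds come with efficient algorithms.

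## 1 Introduction

In shared offices and in classroom scheduling, agents compete for the same resources over several days. An agent's restrictions, such as room size or location, rule out some of the resources. Trabelsi, Adiga, Kraus, Ravi and Rosenkrantz (2023) model this as a $k$-round matching problem. A Principal advises each agent to drop a set of restrictions whose cost is within the agent's budget, and then chooses one matching per round.

The same restrictions are dropped in all $k$ rounds. We call this **standing advice**. However, an employee who tolerates one inconvenience at a time could accept a noisy room on Monday and a distant room on Tuesday. We call this **per-round advice**. The **price of standing advice** is the worst-case ratio between the best total benefits in the two regimes.

Consider a five-day week with desks $y_1,\dots,y_5$. On each day $t$, a visitor needs desk $y_t$. For each pair of days $\{s,t\}$, one employee wants a desk on both days. She can use $y_s$ by waiving one restriction or $y_t$ by waiving another, and her budget covers one waiver. With per-round advice she takes $y_t$ on day $s$ and $y_s$ on day $t$, so all 25 desk-days are used. With standing advice she is tied to one desk. Nobody else can use $y_t$ on day $s$ or $y_s$ on day $t$, so at least ten desk-days are wasted. We prove that no five-day instance wastes a larger fraction.

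We also ask what a larger budget recovers. Let $\Pi(k,d)$ be the price when standing advice may use $d$ times the budget, where $1\le d\le k$ is an integer and the benefit functions are monotone with diminishing returns. Let $\Pi_u(k,d)$ be the price for utilitarian welfare, which counts the matches. Define
$$\Phi(r)=r-1+\frac{d(k+1-r)}{r},\qquad \alpha(k,d)=\frac1k\min_{r\in\{d,\dots,k\}}\Phi(r).$$

**Summary of contributions:**

*(a) The exact utilitarian price.* For every $k$, we prove that $\Pi_u(k,1)=1/\alpha(k,1)$. The algorithm is deterministic and adds one weighted matching computation to the per-round solution.

*(b) General benefits and budgets.* For all $d\le k$, we prove that $\frac12\sqrt{k/d}\le\Pi(k,d)\le\frac12\sqrt{k/d}+\frac56$. Keeping a constant fraction of the benefit can therefore require a budget that grows linearly with $k$.

*(c) The exact price for long horizons.* If $k\ge10^{10}d$, then $\Pi(k,d)=\Pi_u(k,d)=1/\alpha(k,d)$. The constant is not optimized.

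*(d) A limit of the formula.* If $k\ge30$ is even and $d=k/2$, then $\Pi_u(k,d)>1/\alpha(k,d)$. So the range of $d$ in (c) is best possible up to the constant.

| Benefit | Range | Price | Where |
|---|---|---|---|
| Utilitarian | $d=1$, all $k$ | $1/\alpha(k,1)$ | Theorem 5.1 |
| Diminishing returns | all $d\le k$ | $\frac12\sqrt{k/d}$, up to an additive $\frac56$ | Theorem 6.1 |
| Diminishing returns | $k\ge10^{10}d$ | $1/\alpha(k,d)$ | Theorem 6.2 |
| Utilitarian | $k=2d\ge30$ | more than $1/\alpha(k,d)$ | Proposition 4.3 |

*Table 1: The price of standing advice.*

## 2 Related Work

Trabelsi et al. (2023) give a polynomial-time algorithm for maximizing total benefit on a fixed compatibility graph. They prove that advice generation is NP-hard and treat it by integer programming and local search. Advice for a single matching is studied by Trabelsi et al. (2022, 2025). Caragiannis and Narang (2022) and Lim, Neoh and Teh (2025) study fairness in repeated matchings.

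Our question includes the cost of limiting each agent to $d$ distinct resources. In timetabling, keeping a course in one room is known as room stability. Carter and Tovey (1992) study the complexity of assigning each class to a single room, and Phillips et al. (2015) optimize stability by integer programming. Our concern is the worst-case loss in benefit when an agent may be served in only some of its rounds.

The closest quantitative work concerns sparse subgraphs that preserve matchings. When agents arrive independently, Ahmadian, Cohen and Roghani (2026) show that $d$ edges per agent preserve a $1-\sqrt{3/d}$ fraction of the expected maximum matching. Our rounds can be read as $k$ equally likely scenarios with arbitrary correlation among agents. The fraction that can be guaranteed then drops to about $2\sqrt{d/k}$ for $k\gg d$. Like these authors, and like Behnezhad, Derakhshan and Hajiaghayi (2020), we sample edges of benchmark matchings.

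Induced matchings are a standard obstacle to sparsification (Goel, Kapralov and Khanna 2012). Our extremal instances use the inclusion graph of two adjacent layers of the Boolean lattice, whose partition into induced matchings is known (Quinn and Benjamin 1997). The sorted filling in Lemma 5.3 is borrowed from Shmoys and Tardos (1993). We have not found a comparison of standing and per-round advice, or the ratios in Table 1, in the literature.

## 3 Definitions and Problem Formulation

### 3.1 Preliminaries

**Agents and benefits.** Write $[k]=\{1,\dots,k\}$. Agent $x_i$ has permissible rounds $K_i\subseteq[k]$ and a demand $\rho_i\le|K_i|$. A **$k$-round matching** is a sequence of $k$ matchings between agents and resources that matches each $x_i$ at most $\rho_i$ times, and only in rounds of $K_i$.

If matched $\ell$ times, $x_i$ receives benefit $\mu_i(\ell)$. The function $\mu_i$ is **valid** if $\mu_i(0)=0$ and its increments lie in $[0,1]$ and are non-increasing. All benefit functions below are valid. Utilitarian welfare is the case $\mu_i(\ell)=\ell$.

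**Restrictions.** The **restrictions graph** joins agents to resources. Each edge carries a set of agent-specific labels with positive costs, and can be used once all its labels are removed. Costs are additive, and $x_i$ has budget $\beta_i$. An edge of $x_i$ is **affordable** if its labels cost at most $\beta_i$ in total.

### 3.2 Two Kinds of Advice

**Instance:** A restrictions graph with label costs, integers $1\le d\le k$, and $K_i,\rho_i,\mu_i,\beta_i$ for each agent.

**Requirement (per-round advice):** For each agent $x_i$ and each round, choose labels of cost at most $\beta_i$ to be removed in that round only. Find a $k$-round matching of maximum total benefit.

**Requirement (standing advice):** For each agent $x_i$, choose labels of cost at most $d\beta_i$ to be removed in all rounds. Find a $k$-round matching of maximum total benefit.

Denote the optima by $\mathrm{OPT}_{\rm round}$ and $\mathrm{OPT}_d$. Then $\Pi(k,d)$ is the supremum of $\mathrm{OPT}_{\rm round}/\mathrm{OPT}_d$ over instances with $\mathrm{OPT}_{\rm round}>0$. Restricting to utilitarian instances gives $\Pi_u(k,d)\le\Pi(k,d)$. We write $\alpha$ for $\alpha(k,d)$.

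### 3.3 Cells and Reductions

An agent uses at most one edge per round. So per-round advice permits exactly the $k$-round matchings that use affordable edges. For valid benefit functions, a $k$-round matching of maximum total benefit in a given graph can be found in polynomial time (Trabelsi et al. 2023, Theorem 4.1). All our algorithms start from such an optimum $\mathcal M^*$ and ignore the agents that it never matches.

Let $A_i$ be the set of rounds in which $\mathcal M^*$ matches $x_i$, and let $\gamma_i=|A_i|$. For $t\in A_i$, let $y_i(t)$ be the resource of $x_i$ in round $t$. A **cell** is a pair $(y,t)$ of a resource and a round. Agent $x_i$ **holds** the cells $(y_i(t),t)$, several of which may belong to the same resource. When a resource $y$ is fixed and $x_i$ holds $(y,h)$, we write $B_h=A_i$ and $g_h=\gamma_i$.

A **$d$-reduction** of $\mathcal M^*$ is a $k$-round matching in which each $x_i$ is matched only in rounds of $A_i$ and uses at most $d$ distinct resources, all from $\{y_i(t):t\in A_i\}$. Put $w_i=\mu_i(\gamma_i)/\gamma_i$, so that $\mathrm{OPT}_{\rm round}=\sum_iw_i\gamma_i$.

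**Lemma 3.1.** *Every $d$-reduction is feasible with standing advice. If it matches each $x_i$ in $\ell_i$ rounds, its total benefit is at least $\sum_iw_i\ell_i$.*

*Proof.* The labels of $d$ affordable edges cost at most $d\beta_i$. Since $\ell_i\le\gamma_i$, diminishing returns give $\mu_i(\ell_i)\ge w_i\ell_i$. ∎

Our algorithms all output $d$-reductions. In our lower-bound instances, standing advice allows each agent any $d$ of its edges and no more. Hence Table 1 also gives the price of limiting each agent to $d$ desks in a fixed compatibility graph.

## 4 Lower Bounds

All our lower bounds come from one family of utilitarian instances. Let $L\ge1$ and $0\le N<kL$ be integers, and let $\mathbf e_h$ be the $h$th unit vector. The instance $I(L,N)$ has the following parts.

1. There is a resource for each $v\in\{0,\dots,L\}^k$ with coordinate sum $N$.
2. There is a **mobile agent** for each $a\in\{0,\dots,L\}^k$ with coordinate sum $N+1$. Its permissible rounds are $\operatorname{supp}a=\{h:a_h>0\}$, and it demands all of them. It is adjacent to $a-\mathbf e_h$ for each $h\in\operatorname{supp}a$. Each such edge has its own label of cost 1, and the budget is 1.
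3. For each cell $(v,t)$ with $v_t=L$, there is a **visitor** who wants only round $t$ and has a single, unlabeled edge to $v$.

The example in the introduction is $I(1,1)$ with $k=5$.

**Lemma 4.1.** *If $I(L,N)$ has $m$ resources, then $\mathrm{OPT}_{\rm round}=km$ and*
$$\mathrm{OPT}_{\rm round}-\mathrm{OPT}_d\ \ge\ \frac1L\sum_{a\text{ mobile}}\big(|\operatorname{supp}a|-d\big).$$

*Proof.* Call a match of $a$ to $a-\mathbf e_t$ in round $t$ *diagonal*. Making all the diagonal matches and serving all the visitors uses every cell exactly once. Thus $\mathrm{OPT}_{\rm round}=km$.

Give weight $v_t/L$ to each cell $(v,t)$, and weight $1-a_t/L$ to each pair $(a,t)$ with $t\in\operatorname{supp}a$. Let $W$ be the total weight. A diagonal match occupies weight $1-1/L$, and every other match occupies weight 1. So a $k$-round matching with $j$ diagonal matches has at most $W+j/L$ matches.

Equality holds for the solution above, which occupies all the weight and has $j=\sum_a|\operatorname{supp}a|$. Under standing advice, each mobile agent has at most $d$ usable edges, and so at most $d$ diagonal matches. ∎

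**Theorem 4.2.** *For all $d\le k$, we have $\Pi_u(k,d)\ge1/\alpha\ge\frac12\sqrt{k/d}$.*

*Proof.* For $d\le r\le k$, the instance $I(1,r-1)$ has $m=\binom{k}{r-1}$ resources and $m(k+1-r)/r$ mobile agents, each with support of size $r$. Since
$$k-\Phi(r)=\frac{(k+1-r)(r-d)}{r},\tag{1}$$
Lemma 4.1 gives $\mathrm{OPT}_d\le m\Phi(r)$. This proves the first inequality. For the second, take $r=\lceil\sqrt{dk}\,\rceil$. Then $\Phi(r)\le r-1+dk/r\le2\sqrt{dk}$. ∎

When $d$ is a large fraction of $k$, instances with $L=2$ can be worse.

**Proposition 4.3.** *If $k=2d\ge30$, then $\Pi_u(k,d)\ge114/103>1/\alpha$.*

*Proof.* Weight the instance $I(2,N)$ by $(3/2)^N$, and put $Z=1+\frac32+\frac94=\frac{19}4$. The weighted sum of the values $\mathrm{OPT}_{\rm round}$ is at most $kZ^k$. By Lemma 4.1, the weighted sum of the losses is at least
$$\frac13\sum_{a\in\{0,1,2\}^k}\Big(\frac32\Big)^{a_1+\dots+a_k}\Big(|\operatorname{supp}a|-\frac k2\Big)=\frac{kZ^k}3\Big(\frac{15}{19}-\frac12\Big)=\frac{11}{114}\,kZ^k.$$
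Here we included the term $a=0$, which is negative. So some instance loses a fraction of at least $11/114>0.096$. On the other hand, maximizing (1) over real $r$ gives $1-\alpha\le(\sqrt{k+1}-\sqrt d)^2/k$. This is less than $0.096$ when $k=2d\ge30$. ∎

## 5 The Exact Price for Utilitarian Welfare

In this section $d=1$, so $\Phi(r)=(k+(r-1)^2)/r$.

**Theorem 5.1.** *For utilitarian welfare and every $k$, Algorithm 1 runs in polynomial time and finds a 1-reduction with at least $\alpha(k,1)\cdot\mathrm{OPT}_{\rm round}$ matches. Consequently,*
$$\Pi_u(k,1)=\max_{r\in[k]}\frac{kr}{k+(r-1)^2}\le\frac{1+\sqrt{k+1}}2,$$
*with equality when $k+1$ is a square.*

Every agent could keep one of its cells without any conflict. The algorithm improves on this by promoting some agents to **hosts**, who keep one resource in all their rounds.

For a fixed resource $y$, put $p_t=1/g_t$ if $(y,t)$ is held, and $p_t=0$ otherwise. The **gain** of a held cell $(y,h)$ is
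$$G_h=\sum_{t\in B_h\setminus\{h\}}(1-p_t).$$

> **Algorithm 1.**
> 1. View each held cell as an edge between its holder and its resource, weighted by its gain. Find a maximum weight matching $H$ in this bipartite multigraph.
> 2. For each cell $(y,h)\in H$, make its holder $x_i$ a host, and match $x_i$ to $y$ in every round of $A_i$.
> 3. Give each remaining agent one of its own cells that no host has taken, if there is one.

Distinct hosts have distinct resources, so the output is a 1-reduction. Two lemmas bound its size. Let $n$ be the number of agents.

**Lemma 5.2.** *The number of matches made by Algorithm 1 is at least $n$ plus the weight of $H$.*

*Proof.* The number of matches is $n+\sum_{(y,h)\in H}(g_h-1)-u$, where $u$ is the number of agents left unserved. Every cell of an unserved agent has the form $(y,t)$ with $(y,h)\in H$ and $t\in B_h\setminus\{h\}$. The $p$-values of any one agent's cells sum to 1. Hence $u\le\sum_{(y,h)\in H}\sum_{t\in B_h\setminus\{h\}}p_t$. ∎

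**Lemma 5.3.** *Fix a resource. Let $T$ be the set of rounds in which it is held, and let $s=|T|\ge1$. There are numbers $0\le q_h\le p_h$ with $\sum_{h\in T}q_h\le1$ such that*
$$V:=\sum_{h\in T}p_h+\sum_{h\in T}q_hG_h\ \ge\ \alpha s.$$

*Proof.* Since $s\le k$ and $\Phi(k+1)=\Phi(1)$, every integer $1\le r\le k+1$ satisfies
$$\frac{s+(r-1)^2}{r}\ge\frac sk\,\Phi(r)\ge\alpha s.\tag{2}$$
Scan $T$ in non-increasing order of $g_h$, and make each $q_h$ as large as the constraints allow. Let $r$ be the smallest $g_h$ with $q_h>0$.

*Case 1: $\sum_hq_h=1$ and $r\ge2$.* Put $\bar g=\sum_hq_hg_h\ge r$. For $t\in T$, let $\eta_t=\max\{0,1/r-p_t\}$. Cells with $g_t>r$ have $q_t=p_t$, and cells with $g_t<r$ have $q_t=0$. Therefore $\eta_t=q_t(g_t/r-1)$ for all $t\in T$, and $\sum_t\eta_t=\bar g/r-1$.

The set $T_h=T\setminus(B_h\setminus\{h\})$ has at least $s-g_h+1$ elements. Thus
$$\begin{aligned}V&=\sum_hq_h\Big(g_h-1+\sum_{t\in T_h}p_t\Big)\ \ge\ \bar g-1+\frac{s-\bar g+1}r-\Big(\frac{\bar g}r-1\Big)\\&=\bar g\Big(1-\frac2r\Big)+\frac{s+1}r\ \ge\ \frac{s+(r-1)^2}r,\end{aligned}$$
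and (2) applies.

If Case 1 does not hold, then $q_h=p_h$ whenever $g_h\ge2$. Also $G_h=0$ whenever $g_h=1$. So $V=\sum_h(1+G_h)/g_h$. Let $f$ be the number of cells with $g_h=1$.

*Case 2: Case 1 fails and $f\ge1$.* All but $f$ rounds have $p_t\le1/2$, so $G_h\ge\max\{0,g_h-1-f\}/2$. As $f+1\ge2$, this gives $(1+G_h)/g_h\ge1/(f+1)$. Hence
$$V\ge f+\frac{s-f}{f+1}=\frac{s+f^2}{f+1},$$
and (2) applies with $f+1$ in place of $r$.

*Case 3: Case 1 fails and $f=0$.* Now $\sum_tp_t=\sum_tq_t\le1$, so $1+G_h\ge g_h-1+p_h$. Therefore $V\ge\sum_h(1-p_h+p_h^2)\ge3s/4$. Here $k\ge2$, so $\alpha\le\Phi(2)/k\le3/4$. ∎

*Proof of Theorem 5.1.* Apply Lemma 5.3 to every resource in use. The numbers $q$ sum to at most 1 at each resource. They also sum to at most 1 at each agent, because $q\le p$. So they form a fractional matching, and by bipartite integrality $H$ has at least its weight.

The $p$-values of all the cells sum to $n$. By Lemma 5.2, the number of matches is at least the sum of $V$ over all resources, which is at least $\alpha\cdot\mathrm{OPT}_{\rm round}$. Theorem 4.2 shows that this factor is best possible. Finally, $\Phi(r)=r+(k+1)/r-2\ge2\sqrt{k+1}-2$, with equality at $r=\sqrt{k+1}$. ∎

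For $k=2,\dots,8$, the price is $\frac43,\frac32,\frac85,\frac53,\frac95,\frac{21}{11},2$. Since $\mathrm{OPT}_1\le\mathrm{OPT}_{\rm round}$, Algorithm 1 also approximates optimal utilitarian standing advice within the same factor.

## 6 General Benefit Functions and Budgets

In this section, a **plan** for $x_i$ is a set $D_i\subseteq A_i$ of size $\min\{d,\gamma_i\}$. A uniformly random plan contains each round of $A_i$ with probability $\pi_i=\min\{1,d/\gamma_i\}$.

### 6.1 A Bound for All Horizons

**Theorem 6.1.** *Let $d\le k$ and $\kappa=1-k/(\sqrt k+\sqrt d)^2$. One can efficiently sample a $d$-reduction in which each $x_i$ is matched at least $\kappa\gamma_i$ times in expectation. Consequently,*
$$\tfrac12\sqrt{k/d}\ \le\ \Pi_u(k,d)\ \le\ \Pi(k,d)\ \le\ \tfrac12\sqrt{k/d}+\tfrac56 .$$

*Proof.* Call $x_i$ *small* if $\pi_i\ge\kappa$, and *large* otherwise. The reduction is built as follows.

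1. The agents draw independent uniform plans. A large agent claims its cells in all rounds of $D_i$. A small agent claims each of these cells with probability $\kappa/\pi_i$.
2. Independently, draw a uniform round $h\in[k]$. Each large $x_i$ with $h\in A_i$ becomes the host of $y_i(h)$. If $h\notin D_i$, it exchanges its earliest claim for the cell $(y_i(h),h)$.
3. Every agent receives the cells it now claims. In each of its other $\gamma_i-d$ rounds $t\in A_i$, the host $x_i$ of $y$ receives $(y,t)$, unless another agent claimed that cell in Step 1.

Hosts have distinct resources, and Step 2 creates new claims only in round $h$. So the result is a $d$-reduction.

A small agent receives $\kappa\gamma_i$ cells in expectation. Step 1 claims each cell with probability at most $\kappa$. Hence a large agent, with $u=\gamma_i-d$, receives at least $d+(\gamma_i/k)\,u\,(1-\kappa)$ cells in expectation. This is at least $\kappa\gamma_i$ if and only if $(1-\kappa)(u+d)(k+u)\ge ku$. The latter holds because $(u+d)(k+u)\ge u(\sqrt k+\sqrt d)^2$.

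Put $z=\sqrt{k/d}\ge1$. By Lemma 3.1,
$$\Pi(k,d)\le\frac1\kappa=\frac z2+\frac34+\frac1{4(2z+1)}\le\frac z2+\frac56.$$
The lower bound is Theorem 4.2. ∎

### 6.2 The Exact Price for Long Horizons

**Theorem 6.2.** *Let $k\ge10^{10}d$. For all valid benefit functions, Algorithm 2 runs in expected polynomial time and finds a $d$-reduction with expected total benefit at least $\alpha\cdot\mathrm{OPT}_{\rm round}$. Consequently, $\Pi(k,d)=\Pi_u(k,d)=1/\alpha(k,d)$.*

Independent uniform plans achieve the factor $\alpha$ with a little to spare, except at resources that look exactly like those of an extremal instance $I(1,r-1)$. We repair these resources with the local lemma. A small bias in the plans pays for the distortion that the repair causes.

Assume $k\ge10^{10}d$ from now on. By Theorem 4.2, $\alpha\le2\sqrt{d/k}$, and so
$$\frac1k\le\alpha\le\frac1{100},\qquad \varepsilon:=e^{-d/(100\alpha)}\le e^{-\sqrt k/200}\le k^{-20}.\tag{3}$$
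We use two known tools.

**Chernoff bound.** A sum of independent $0/1$ variables with mean $M$ is at most $M/2$ with probability at most $e^{-M/8}$.

**Local lemma** (Moser and Tardos 2010; Haeupler, Saha and Srinivasan 2011, Theorem 2.2). Consider finitely many bad events determined by independent variables. For an event $E$, let $\Gamma(E)$ be the set of bad events other than $E$ that share a variable with $E$. Suppose that, for some $\xi\in(0,1)$, every bad event $E$ has $\Pr[E]\le\xi(1-\xi)^{|\Gamma(E)|}$. Sample the variables, and resample those of an occurring bad event until none occurs. Then each bad event is resampled at most $\xi/(1-\xi)$ times in expectation. Moreover, any event $E$ determined by the variables holds at the end with probability at most $\Pr[E](1-\xi)^{-|\Gamma(E)|}$.

**Offers and coverage.** Given a plan $D_i$, let $Y_i=\{y_i(h):h\in D_i\}$. In each round $t\in A_i$, agent $x_i$ makes **offers** of total amount at most 1.

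- If $t\in D_i$, it offers 1 to its own cell $(y_i(t),t)$.
- If $t\notin D_i$, it offers $1/(2d)$ to $(y,t)$ for each $y\in Y_i$. If $y_i(t)\in Y_i$, it offers a further $1/2$ to its own cell.

For a set $P$ of agents, let $N_{yt}(P)$ be their total offer to $(y,t)$. Define
$$\operatorname{cov}_y(P)=\sum_{t\in[k]}\min\{1,N_{yt}(P)\},$$
and let $s_y(P)$ be the number of cells of $y$ held by members of $P$.

**Definition 6.3.** A resource $y$ is a **sunflower** if all its $k$ cells are held and there is a set $C\subseteq[k]$ with the following two properties:

- $r=|C|+1$ satisfies $d<r\le k$ and $\Phi(r)=\alpha k$;
- $B_h=C\cup\{h\}$ for every $h\notin C$.

For each sunflower we fix one such **core** $C$, and call the cells $(y,h)$ with $h\notin C$ its **petals**. Distinct petals of a sunflower have distinct holders. A core can be found by trying the sets $B_h\setminus\{h\}$.

**Lemma 6.4.** *Let the plans be independent and uniform, and let $s_y(P)\ge1$. Unless $y$ is a sunflower and $s_y(P)=k$,*
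$$\mathbb E\operatorname{cov}_y(P)\ge\alpha\,s_y(P)+k^{-5}.$$

**Proof idea:** Cells with a large expected offer are almost surely filled. If there are $c$ of them, each other cell held by $P$ accounts for at least $\min\{d/(c+1),2\alpha\}$. This leads to $\Phi(c+1)$, and equality forces a sunflower. The full proof is in the supplement.

Let $F_i$ be the set of rounds in which $x_i$ holds a petal. For a sunflower $y$ with core $C$, define the bad event $E_y$: for some $t\in C$, fewer than $2d$ petals $(y,h)$ have a holder whose plan contains $h$ but not $t$.

> **Algorithm 2.**
> 1. Each agent independently draws a *biased* plan. With probability $1-k^{-8}$ the plan is uniform. Otherwise it is a fixed plan that maximizes $|D_i\cap F_i|$.
> 2. While some $E_y$ occurs, redraw the biased plans of the holders of the petals of $y$.
> 3. In each round $t$, find a maximum weight matching in the graph that joins each $x_i$ with $t\in A_i$ to the resources in $Y_i$, by edges of weight $w_i$.

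Write $\Pr^*$ and $\mathbb E^*$ for the distribution of the plans after Step 2.

**Lemma 6.5.** *Step 2 ends in expected polynomial time. The joint distribution of the final plans of any $k$ or fewer agents is within total variation distance $k^{-16}$ of independent biased plans, and within $2k^{-7}$ of independent uniform plans.*

*Proof.* Fix a sunflower and a round $t$ in its core. Under uniform plans, the expected number of petals counted in the definition of $E_y$ is
$$(k+1-r)\cdot\frac dr\cdot\frac{r-d}{r-1}=\frac{d(1-\alpha)k}{r-1}\ge\frac{d(1-\alpha)}\alpha,$$
by (1) and $r-1\le\Phi(r)=\alpha k$. Under biased plans, the expectation is still at least $d/(2\alpha)\ge4d$. The Chernoff bound and (3) give $\Pr[E_y]\le ke^{-d/(16\alpha)}\le k^{-19}$.

Each bad event involves at most $k$ agents, and each agent is involved in at most $k$ bad events. So the local lemma applies with $\xi=2k^{-19}$. An event determined by at most $k$ agents shares variables with at most $k^2$ bad events. Its probability therefore grows by a factor of at most $(1-\xi)^{-k^2}\le1+k^{-16}$. This gives the first distance bound. The bias adds at most $k\cdot k^{-8}$. ∎

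**Lemma 6.6.** *For every set $P$ of agents, $\sum_y\mathbb E^*\operatorname{cov}_y(P)\ge\alpha\sum_{x_i\in P}\gamma_i$.*

*Proof.* The *excess* of a petal $(y,h)$ held by $x_i$ is $\Pr^*[h\in D_i]-\pi_i$.

We first show that the excesses of any one agent's petals have a non-negative sum. If $F_i=\emptyset$ or $F_i=A_i$, the sum is zero. Otherwise $0<|F_i|<\gamma_i$ and $d<\gamma_i$, so
$$\min\{d,|F_i|\}-\frac{d|F_i|}{\gamma_i}\ge\frac1k.$$
The bias then raises $\mathbb E|D_i\cap F_i|$ by at least $k^{-9}$. By Lemma 6.5, Step 2 lowers it by at most $k^{-15}$.

Next, let $\Delta_y$ be the total excess of the petals of $y$ held by members of $P$, with $\Delta_y=0$ if there are none. We claim that
$$\mathbb E^*\operatorname{cov}_y(P)\ge\alpha\,s_y(P)+\Delta_y.\tag{4}$$
This is trivial if $s_y(P)=0$.

Suppose that $y$ is a sunflower and $s_y(P)=k$. Since $E_y$ does not occur, every core cell is offered at least 1. A petal is offered at least 1 whenever its round lies in its holder's plan. Hence
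$$\mathbb E^*\operatorname{cov}_y(P)\ge r-1+(k+1-r)\frac dr+\Delta_y=\alpha k+\Delta_y.$$

In the remaining case Lemma 6.4 applies. The quantity $\operatorname{cov}_y(P)$ lies in $[0,k]$ and depends only on the plans of the holders of cells of $y$. By Lemma 6.5, its expectation differs from that under uniform plans by at most $2k^{-6}$, and also $\Delta_y\le2k^{-6}$. As $4k^{-6}\le k^{-5}$, (4) follows.

Finally, sum (4) over $y$. Grouping the excesses by agent shows that $\sum_y\Delta_y\ge0$. ∎

*Proof of Theorem 6.2.* Since $|Y_i|\le d$, the output is a $d$-reduction.

Fix the final plans. Let each cell accept offers in non-increasing order of $w_i$, up to a total amount of 1. In each round, the accepted amounts form a fractional matching in the graph of Step 3. With $P_u=\{x_i:w_i>u\}$, the total weight of these fractional matchings is
$$\int_0^\infty\sum_y\operatorname{cov}_y(P_u)\,du.$$
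By bipartite integrality, Step 3 obtains at least this weight. By Lemma 6.6, its expectation is at least $\alpha\sum_iw_i\gamma_i=\alpha\cdot\mathrm{OPT}_{\rm round}$. Lemma 3.1 turns this into the stated bound on the benefit, and Theorem 4.2 gives the matching lower bound. ∎

## 7 Directions for Future Work

Three questions remain open. First, we do not know whether $\Pi(k,1)=\Pi_u(k,1)$ for every $k$. Theorem 6.2 proves this only for very large $k$. Second, the exact price is unknown when $d/k$ is a large constant. One may ask whether some instance $I(L,N)$ is always extremal. Third, advice could be renewed a few times during the horizon, and the best trade-off between renewals and budget is unknown.

## Technical Supplement

### Statement and Proof of Lemma 6.4

**Statement.** *Let $k\ge10^{10}d$, let the plans be independent and uniform, and let $s_y(P)\ge1$. Unless $y$ is a sunflower and $s_y(P)=k$, we have $\mathbb E\operatorname{cov}_y(P)\ge\alpha\,s_y(P)+k^{-5}$.*

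*Proof.* Fix $y$, and ignore the agents outside $P$. Let $S$ be the set of rounds in which a member of $P$ holds $y$, and let $s=|S|$. Put $\theta=10\alpha$ and $\tau=1/(25\alpha)$. By (3),
$$\theta\le\tfrac1{10},\qquad\tau\ge4,\qquad\theta(1+\tau)\le\tfrac12.$$

**Step 1: coverage of one cell.** Let $O_t$ be the offer to $(y,t)$ from its holder, with $O_t=0$ if $t\notin S$. Let $Z_t$ be the total offer from the other agents. Then $O_t$ and $Z_t$ are independent, and $2dZ_t$ is a sum of independent $0/1$ variables. Put
$$o_t=\mathbb EO_t,\qquad m_t=\mathbb EZ_t,\qquad C=\{t\in[k]:m_t>\tau\},\qquad c=|C|.$$

For $t\in C$, the Chernoff bound gives $\Pr[Z_t<1]\le e^{-d\tau/4}=\varepsilon$.

For $t\notin C$, apply the inequality $\min\{1,\sum_jz_j\}\ge1-\prod_j(1-z_j)$, valid for $z_j\in[0,1]$, to the individual offers. By independence,
$$\mathbb E\min\{1,O_t+Z_t\}\ \ge\ 1-(1-o_t)e^{-m_t}\ \ge\ o_t+(1-o_t)\frac{m_t}{1+\tau}.$$
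If $o_t\le\frac12$, this is at least $o_t+\theta m_t$. Otherwise it is at least $\frac12\ge\theta+\theta m_t$. Hence
$$\mathbb E\operatorname{cov}_y(P)\ \ge\ c-k\varepsilon+\sum_{t\notin C}\big(\min\{o_t,\theta\}+\theta m_t\big).\tag{5}$$

**Step 2: charging the coverage to held cells.** Call $h\in S$ *rich* if $o_h\ge\theta$, and *poor* otherwise. By symmetry, all the cells of $y$ with the same holder have the same status.

Suppose $x_i$ holds $j$ cells of $y$, and they are poor. For each of them, $o_h\ge\pi_i$. So $\pi_i<\frac1{10}$ and $\pi_i=d/\gamma_i$. Also
$$o_h\ge\tfrac12\Pr[y\in Y_i]\ge\tfrac12(1-e^{-j\pi_i}),$$
which forces $j\pi_i\le1$.

Take $t\in A_i$, and let $j'\le j$ be the number of these cells in rounds other than $t$. Then
$$\Pr[t\notin D_i\text{ and }y\in Y_i]\ \ge\ (1-\pi_i)(1-e^{-j'\pi_i})\ \ge\ \frac9{20}\cdot\frac{j'd}{\gamma_i}.$$
On this event $x_i$ offers at least $1/(2d)$ to $(y,t)$. So the event contributes at least $j'/(5\gamma_i)$ to its expected offer.

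Thus each poor $h$ contributes at least $1/(5g_h)$ for each $t\in B_h\setminus\{h\}$. If $(y,t)$ does not have the same holder as $(y,h)$, the contribution goes to $m_t$. If it does, then $t$ is poor and the contribution goes to $o_t-d/g_t$. When $t\notin C$, either kind of contribution adds at least $\theta/(5g_h)=2\alpha/g_h$ to (5).

For $h\in S\setminus C$, put $a_h=|B_h\cap C|\le c$ and $e_h=|B_h\setminus C|-1$, so that $g_h=1+a_h+e_h$. Define
$$v_h=\begin{cases}2\alpha&\text{if $h$ is rich,}\\[2pt](d+2\alpha e_h)/g_h&\text{if $h$ is poor.}\end{cases}$$
We have shown that
$$\mathbb E\operatorname{cov}_y(P)\ge U-k\varepsilon,\qquad\text{where }U=c+\sum_{h\in S\setminus C}v_h.$$
By (3), it suffices to prove that $U\ge\alpha s+k^{-4}$, unless $y$ is a sunflower and $s=k$.

**Step 3: the case of equality.** Let $b=d/(c+1)$. Since $d\ge b(1+a_h)$, we have $v_h\ge\min\{b,2\alpha\}$ for all $h\in S\setminus C$.

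If $c=0$, then $b\ge1$, and $U\ge2\alpha s\ge\alpha s+1/k$. If $c=k$, or if $c\ge1$ and $b\ge\alpha$, then $U\ge\alpha s+c(1-\alpha)\ge\alpha s+\frac12$.

It remains to treat $b<\alpha$ and $c<k$. Then $d<c+1\le k$. Using $|S\setminus C|\ge s-c$ and $\Phi(c+1)=c+b(k-c)$, we obtain
$$U-\alpha s\ \ge\ \big(\Phi(c+1)-\alpha k\big)+(\alpha-b)(k-s)+\sum_{h\in S\setminus C}(v_h-b).$$
Every term on the right is non-negative. The denominator of $\alpha$ is at most $k^2$, and both $c+1$ and $g_h$ are at most $k$. So each term is rational with denominator at most $k^4$. If some term is positive, it is at least $k^{-4}$, and we are done.

Suppose all the terms vanish. Then $\Phi(c+1)=\alpha k$ and $s=k$. Every $h\notin C$ is poor, since $2\alpha>b$, and satisfies
$$0=g_h(v_h-b)=b(c-a_h)+(2\alpha-b)e_h.$$
Hence $a_h=c$ and $e_h=0$, that is, $B_h=C\cup\{h\}$. So $y$ is a sunflower and $s=k$, which is the excluded case. ∎
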